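# The limits of image registration are set by the denoised image

Claude

*Autonomous unpublished manuscript*

**Abstract.** How precisely can noisy images of an unknown scene be aligned, and by what method? Sharp answers have been confined to special scene models, chiefly Gaussian ones. We show that the general answer is given by the optimally denoised image. For every stationary ergodic scene that is twice differentiable and has no period, and at every noise level, the least possible asymptotic covariance of the shifts is the Cramér–Rao bound with the scene replaced by its posterior mean. One estimator, which is told nothing about the scene, attains it. The classical Gaussian bound is the worst case of this formula and can be too large by any factor. We then drop stationarity and asymptotics. For every ensemble of images and every compact group of orthogonal transformations, cross-correlation with a single denoised template rejects wrong alignments as reliably as any algorithm, up to universal constants in the noise level and error probability. The best noise constant lies between $\sqrt2$ and $30$, whatever the ensemble, the group or the number of pixels.

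## I. Introduction

Registration is the recovery of the transformation between noisy pictures of one scene. In low-dose microscopy, astronomy and remote sensing, the scene is unknown and its fine detail lies below the noise. That detail is also what locates a shift most sharply. The limit of registration therefore depends on how much of the scene the data allow us to learn.

The familiar Cramér–Rao bound (CRB) [2] uses the gradient of the true scene and ignores this difficulty. For Gaussian scenes the correct bound is known, and weighted cross-correlation is optimal for two frames [3]–[5]. For a fixed smooth signal in vanishing noise, Dalalyan, Golubev and Tsybakov [6] identified the second-order term of the shift error with the error of estimating the derivative. The noise level at which alignment breaks down has been studied for Gaussian signals [5], [7], [8], and for a fixed finite group with many frames [9]. Clement, Bierbaum and Sethna [1] proposed Super Registration, which learns a model of the scene and shifts the model to fit the data. They found numerically that it reaches the CRB of the selected model for periodic images, and argued that optimal registration cannot be separated from reconstruction. They also noted that this CRB changes with the model. This leaves open what the model-free limit is, and whether shifting a reconstruction is optimal in general.

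Here we answer both questions. First, for two frames of area $N$ and noise level $\sigma$, the ultimate covariance of the shift is
$$
\frac{2\sigma^2}{N}\Big(\mathbb E[\nabla I\,\nabla I^{T}]-\mathrm{MMSE}(\nabla I)\Big)^{-1},
\tag{1}
$$
where MMSE is the error covariance of the best denoiser of the aligned frames. We prove this for stationary ergodic scenes and any number of frames, and we attain it without knowing the law of the scene (Theorem 1). No mixing or parametric assumption is made.

Second, we prove that a form of Super Registration is universal (Theorem 2). Suppose that any algorithm identifies the transformation in a finite group with error probability $\varepsilon$ at noise $\sigma$. Then denoising one frame and correlating it with the other has error at most $15\varepsilon$ at noise $\sigma/30$. There is a corresponding statement for continuous shifts, and one that holds image by image. To our knowledge, no comparison of this kind was known for general ensembles. We finish with images of sparse particles, for which (1) improves on the Gaussian bound by an unbounded factor.

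## II. Theory of image formation

Let the image $I\in\mathbb R^N$ be random, with an arbitrary law. Let a compact group $G$ act on $\mathbb R^N$ by orthogonal matrices. Whole-pixel shifts, Fourier shifts of band-limited periodic images, and rotations of band-limited spherical images are examples. We measure
$$
\phi=I+\sigma\xi,\qquad \psi=gI+\sigma\xi',
\tag{2}
$$
where $g\in G$ is unknown and $\xi,\xi'$ are standard Gaussian vectors, independent of each other and of $I$.

A frame can be regarded as the end of an exposure. Add to $t\phi$ an independent Brownian bridge on $0\le t\le\sigma^{-2}$. The result is
$$
X_t=tI+W_t,
\tag{3}
$$
with $W$ a standard Brownian motion independent of $I$. The increments of $X$ on disjoint intervals *split* the frame into copies with independent noises, whose inverse variances sum to $\sigma^{-2}$. The same construction applies to white noise on a continuous domain.

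### A. Deriving a bound from the denoised image

For a known signal $S$, the Kullback–Leibler divergence between noisy observations of $S$ and of $gS$ is $\|S-gS\|^2/2\sigma^2$. For an unknown signal, we obtain an upper bound by substituting the posterior mean.

**Lemma 1.** *Let $S$ be a random vector with $\mathbb E\|S\|^2<\infty$. Let $P$ be the law of $Y=S+\sigma\xi$, and let $m=\mathbb E[S\mid Y]$. For every orthogonal $g$,*
$$
\mathrm{KL}(P\,\|\,gP)\le \frac{\mathbb E\|m-gm\|^2}{2\sigma^2}.
\tag{4}
$$

*Proof.* The density of $P$ relative to pure noise is $e^{F}$, where
$$
F(y)=\log\mathbb E_S\exp\big(\langle S,y\rangle/\sigma^2-\|S\|^2/2\sigma^2\big).
$$
The function $F$ is convex, grows at most quadratically, and satisfies $\nabla F(Y)=m/\sigma^2$. Since $g^{-1}Y$ has the law of $g^{-1}S+\sigma\xi$, convexity gives
$$
\mathrm{KL}(P\|gP)=\mathbb E\big[F(S+\sigma\xi)-F(g^{-1}S+\sigma\xi)\big]\le\sigma^{-2}\,\mathbb E\langle m,S-g^{-1}S\rangle .
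$$
Conditioning on $Y$ replaces $S$ by $m$, and $\langle m,m-g^{-1}m\rangle=\frac12\|m-gm\|^2$. ∎

In the language of statistical physics, the two steps are the Gibbs–Bogoliubov inequality and the Nishimori identity. We show next that (4) is asymptotically exact for shifts.

## III. The ultimate precision of shift inference

In this section $I$ is a measurable, stationary, ergodic random field on $\mathbb R^d$ with finite variance. We assume that it is twice differentiable in mean square. We also assume that it has no period, meaning that $\mathbb E|I(t)-I(0)|^2>0$ for $t\ne0$. On the window $\Omega=[0,n]^d$, of volume $N=n^d$, we measure $L\ge2$ frames
$$
\phi_j(x)=I(x-\Delta_j)+\sigma\xi_j(x),\qquad j=1,\dots,L.
\tag{5}
$$
The $\xi_j$ are independent white noises, so that $\langle\xi_j,f\rangle\sim\mathcal N(0,\|f\|^2)$. We take $\Delta_1=0$ and $|\Delta_j|<K$, with $\sigma$ and $K$ known. The unknown is $\Delta=(\Delta_2,\dots,\Delta_L)$.

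Let $\mathcal X=I+\sigma\xi/\sqrt L$, observed on all of $\mathbb R^d$. This is the average of $L$ perfectly aligned frames. Define
$$
\mu=\mathbb E[\nabla I(0)\mid\mathcal X],\qquad J=\mathbb E[\mu\mu^T],\qquad 
\Sigma=\sigma^2(\mathrm{Id}_{L-1}+\mathbf 1\mathbf 1^T)\otimes J^{-1}.
\tag{6}
$$
The matrix $J$ is invertible. Indeed, if $v\cdot\mu=0$, then $v\cdot\nabla I(0)$ is orthogonal to every linear functional of $I$, and hence to itself. A nonzero $v$ would then be a period.

**Theorem 1.** *(a) There is a randomized estimator $\hat\Delta$, using only the frames, $\sigma$ and $K$, such that for every scene law as above*
$$
\sqrt N(\hat\Delta-\Delta)\Rightarrow\mathcal N(0,\Sigma)\qquad(n\to\infty).
$$
*The true shifts may vary with $n$.*

*(b) No estimator $\check\Delta$ does better, even if it knows the law of the scene. For every $\Delta$, and every loss $w\ge0$ with closed, convex, symmetric sublevel sets,*
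$$
\sup_{c>0}\,\liminf_{n\to\infty}\,\sup_{|u|\le c}\ \mathbb E_{\Delta+u/\sqrt N}\,w\big(\sqrt N(\check\Delta-\Delta)-u\big)\ \ge\ \mathbb E\,w\big(\mathcal N(0,\Sigma)\big).
$$

For $L=2$ this is (1). The formula has the shape suggested by the missing information principle [11] and by the expansion in [6]. Here it is exact at a fixed noise level, however large the denoising error is. The window is not periodic, yet the limit has no edge bias.

### A. An estimator that learns its own denoiser

Split each frame into three copies, with noise variances $\sigma^2\log n$, $\sigma^2\log n$ and $\sigma_n^2=\sigma^2/(1-2/\log n)$. Unless stated otherwise, norms and inner products are taken over $\Omega'=[\sqrt n,n-\sqrt n]^d$, whose volume is $N(1+o(1))$.

We fix two ingredients in advance. The first is a smooth, compactly supported kernel $b$ with positive Fourier transform, such as a Gaussian times the autocorrelation of a bump. The second is a sequence of smooth functions $f_i$, with $f_i$ supported in the ball of radius $i$. We require that, for each integer $r$, those supported in the ball of radius $r$ are dense in $L^2$ of that ball.

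1. **Align roughly.** Using the first copies, let $\tilde\Delta_j$ minimize $\|(b*\phi_j)(\cdot+t)-b*\phi_1\|^2$ over $|t|\le K$. Put $\tilde\Delta_1=0$.
2. **Average and subtract.** Shift the third copies back by $\tilde\Delta_j$, and call them $\phi_j'$. Put $U=L^{-1}\sum_j\phi'_j$ and $V_j=\phi_j'-\phi_1'$.
3. **Learn the gradient.** Let $\Pi$ be the orthogonal projection in $L^2(\Omega')$ onto the span of the features $\cos(f_i*U)$ and $\sin(f_i*U)$, $i\le\log n$. Take the vector of forward difference quotients, with step $N^{-1/4}$, of the second copy of $\phi_1$. Let $\hat a$ be its projection by $\Pi$.
4. **Match.** With $\hat\Gamma=\int_{\Omega'}\hat a\hat a^T$, output
$$
\hat\Delta_j=\tilde\Delta_j-\hat\Gamma^{-1}\langle\hat a,V_j\rangle .
\tag{7}
$$

If $\hat\Gamma$ is singular, we output $\tilde\Delta$. Step 3 learns a sliding-window denoiser from the noisy data alone, in the spirit of universal denoising [12]. Step 4 is a one-step correction of the kind introduced by Le Cam.

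### B. Error of the estimator

We now prove Theorem 1(a).

*The rough alignment.* Put $e_j=\Delta_j-\tilde\Delta_j$. We claim that
$$
|e_j|=O_P(N^{-1/2}\log n).
\tag{8}
$$
Write $t=\Delta_j+u$, so that $|u|\le2K$, and let $I_b=b*I$. Up to a constant, the objective in step 1 is $C(u)+Z(u)$. Here $C(u)=\|I_b(\cdot+u)-I_b\|^2$, and $Z$ is the centered sum of the terms that are linear and quadratic in the noise.

The smoothed noise has a finite range of dependence. Hence $Z$, and each of its derivatives of fixed order, has variance $O(N\log^2n)$, uniformly in $u$. Sobolev embedding gives $\sup|\nabla Z|=O_P(\sqrt N\log n)$.

The $L^1$ ergodic theorem applies to each derivative of $C/N$ at each $u$. By dominated convergence and Sobolev embedding, $C/N$ converges in probability, in the $C^2$ norm, to $c(u)=\mathbb E|I_b(u)-I_b(0)|^2$. Since $\hat b>0$ and $I$ has no period, $c$ is positive away from $0$ and has a nonsingular Hessian at $0$. Also $C(0)=0$ and $\nabla C(0)=0$. So for some $c_0>0$, with probability tending to one, $C(u)\ge c_0N|u|^2$ for all $|u|\le2K$.

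At the minimizer, $C(u)\le Z(0)-Z(u)\le|u|\sup|\nabla Z|$. This proves (8).

*The learned gradient.* Let $a=\Pi\nabla I$ and $\Gamma=\int_{\Omega'}aa^T$. The difference quotient of $I$ differs from $\nabla I$ by a field of expected squared norm $O(N^{1/2})$. The noise of the second copy is independent of $\Pi$. Its difference quotient has variance $O(N^{1/2}\log n)$ along each of the $O(\log n)$ directions in the range of $\Pi$. Therefore
$$
\mathbb E\|\hat a-a\|^2=O(N^{1/2}\log^2n).
\tag{9}
$$

We claim that $\Gamma/N\to J$ in probability. Fix $v\in\mathbb R^d$ and $\delta>0$. The variables $e^{\pm i(f_k*\mathcal X)(0)}$ span a dense subspace of the square-integrable functions of $\mathcal X$, because characteristic functions determine measures. So there is a finite combination $F$ of features, computed from $\mathcal X$, with $\mathbb E(v\cdot\mu-F(0))^2\le\delta$. Equivalently,
$$
\mathbb E\big[2F(0)\,v\cdot\nabla I(0)-F(0)^2\big]\ge v^TJv-\delta .
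$$

Let $F_n$ be the same combination computed from $U$. The noise in $U$ is white and independent of $I$ and of the first copies. We may therefore build $\mathcal X$ from this same noise, rescaled and extended to $\mathbb R^d$. The features are Lipschitz, $\sigma_n\to\sigma$ and $e_j\to0$, so $\|F_n-F\|^2=o_P(N)$. For large $n$, the field $F_n$ lies in the range of $\Pi$, and so
$$
v^T\Gamma v\ge2\langle F_n,v\cdot\nabla I\rangle-\|F_n\|^2 .
$$
White noise is mixing, so $(I,\mathcal X)$ is ergodic. Applying the ergodic theorem and letting $\delta\to0$ gives
$$
v^T\Gamma v/N\ge v^TJv-o_P(1).
\tag{10}
$$

For the opposite bound, note that the frames are no more informative about $I$ than $\mathcal X$ is, even when $\Delta$ is known. As an estimator of $\nabla I$, the field $\hat a$ therefore satisfies
$$
\mathbb E\|v\cdot(\hat a-\nabla I)\|^2\ge\mathbb E\|v\cdot\nabla I\|^2-|\Omega'|\,v^TJv .
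$$
By Pythagoras, the left side equals $\mathbb E\|v\cdot\nabla I\|^2-\mathbb E\,v^T\Gamma v+\mathbb E\|v\cdot(\hat a-a)\|^2$. With (9), this gives $\mathbb E\,v^T\Gamma v/N\le v^TJv+o(1)$. Since $v^T\Gamma v\ge0$, this bound and (10) imply $v^T\Gamma v/N\to v^TJv$ in probability. The claim follows by polarization, and (9) then gives $\hat\Gamma/N\to J$.

*The final step.* By Taylor's formula,
$$
V_j=-e_j\cdot\nabla I+\rho_j+\zeta_j,\qquad \|\rho_j\|=O_P(|e_j|^2\sqrt N),
$$
where $\zeta_j$ is the noise in $V_j$. Since $\hat a$ lies in the range of $\Pi$,
$$
\int_{\Omega'}\hat a\,\nabla I^T=\int_{\Omega'}\hat a\,a^T=\hat\Gamma+O_P(N^{3/4}\log n).
$$
Substituting in (7) and using (8), we obtain
$$
\hat\Delta_j-\Delta_j=-\hat\Gamma^{-1}\langle\hat a,\zeta_j\rangle+O_P(N^{-3/4}\log^2n).
$$

Condition on $I$ and on the first two copies. The noise differences $\zeta_j$ are then independent of the noise average, and hence of $\hat a$. Given $\hat a$, the leading terms are exactly Gaussian, with mean zero and joint covariance $\sigma_n^2(\mathrm{Id}+\mathbf 1\mathbf 1^T)\otimes\hat\Gamma^{-1}$. None of the estimates depended on $\Delta$, so part (a) follows. ∎

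### C. No estimator does better

Fix $u=(u_2,\dots,u_L)$, and put $u_1=0$ and $\bar u=L^{-1}\sum_ju_j$. Let $P_n$ and $P_n'$ be the laws of the data at $\Delta$ and $\Delta+u/\sqrt N$, including the independent randomization used by $\hat\Delta$. By stationarity, $P_n'$ is unchanged if we instead perturb each frame $j$, including the first, by $v_j=(u_j-\bar u)/\sqrt N$.

Choose a cutoff $0\le\chi\le1$ with bounded gradient, equal to $1$ within distance $K+1$ of $\Omega$ and to $0$ beyond distance $K+2$. Regard $\chi I$ as an image on a torus containing its support. For large $n$, the data (5) are restrictions to $\Omega$ of noisy shifts of this periodic image.

Apply Lemma 1 to finitely many Fourier modes of the $L$ periodic frames, with $g$ shifting frame $j$ by $v_j$. For a shift $T_v$ we have $\|m-T_vm\|\le\|v\cdot\nabla m\|$. The periodic frames can be simulated from $\mathcal X$ by multiplying by $\chi$ and adding noise. By Jensen's inequality, the posterior mean $m$ of the retained modes of $\chi I$ satisfies
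$$
\mathbb E\|v\cdot\nabla m\|^2\le\int\mathbb E\Big(\mathbb E[\,v\cdot\nabla(\chi I)(x)\mid\mathcal X\,]\Big)^2dx=N\,v^TJv+O(n^{d-1}|v|^2),
$$
with the norm taken over the torus. Divergence is the increasing limit of its finite-mode values, and restriction to $\Omega$ can only reduce it. Hence
$$
\mathrm{KL}(P_n\|P_n')\le\frac1{2\sigma^2}\sum_{j=1}^L(u_j-\bar u)^TJ(u_j-\bar u)+o(1)=\tfrac12u^T\Sigma^{-1}u+o(1).
\tag{11}
$$

Our estimator already accounts for all of this divergence, which determines the likelihood ratio. By part (a), $\tau_n=\sqrt N(\hat\Delta-\Delta)$ tends to $\mathcal N(0,\Sigma)$ under $P_n$ and to $\mathcal N(u,\Sigma)$ under $P_n'$. Let
$$
\lambda(t)=u^T\Sigma^{-1}t-\tfrac12u^T\Sigma^{-1}u,
$$
and let $\lambda_M$ be its truncation to $[-M,M]$. Define the probability measure $\tilde P_n=z_n^{-1}e^{-\lambda_M(\tau_n)}P_n'$. Then
$$
\mathrm{KL}(P_n\|\tilde P_n)=\mathrm{KL}(P_n\|P_n')+\mathbb E_{P_n}\lambda_M(\tau_n)+\log z_n .
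$$
Let $n\to\infty$ and then $M\to\infty$. The last two terms tend to $-\frac12u^T\Sigma^{-1}u$ and $0$. By (11), the left side tends to $0$. Pinsker's inequality now gives
$$
\log\frac{dP_n'}{dP_n}=\lambda(\tau_n)+o_{P_n}(1).
$$
This is local asymptotic normality with information $\Sigma^{-1}$. Part (b) is the Hájek–Le Cam minimax theorem for such a model [13, Thm. 3.11.5]. ∎

## IV. Super Registration for arbitrary images

Theorem 1 concerns a large, statistically homogeneous field of view. It does not cover a single object, or the regime where a distant false match competes with the true one. We now return to the finite model (2), assuming only that $\mathbb E\|I\|<\infty$.

The optimal Bayesian rule integrates over all images separately for each candidate transformation. Kailath's estimator–correlator formula [10] writes each such integral as a correlation, but with a different reconstruction for each candidate. We will use just one reconstruction, made without looking at the second frame.

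Given $\phi$ with noise level $s$, form the exposure (3) on $[0,s^{-2}]$. Define the template and the correlation surface by
$$
m_t=\mathbb E[I\mid X_t],\qquad \hat I=\int_{s^{-2}/2}^{s^{-2}}m_t\,dt,\qquad c(k)=\langle k\hat I,\psi\rangle\quad(k\in G).
\tag{12}
$$
Up to an irrelevant scale, $\hat I$ is the average output of the optimal denoiser on copies of $\phi$ whose noise has been raised to between $s$ and $\sqrt2s$. The process $m_t$ is a Föllmer drift [14], and averaging Bayes predictions along a data stream is a known device in learning theory [15].

**Theorem 2.** *Let $\mathcal C(\phi,\psi)\subseteq G$ be any measurable, possibly randomized, rule for selecting candidate transformations. At noise level $\sigma$, with $g$ uniform on $G$, put*
$$
\varepsilon=\mathbb P(g\notin\mathcal C),\qquad p(h)=\mathbb P(gh\in\mathcal C).
$$
*Run (12) at noise level $\sigma/30$, with any true $g$. There is an event $\mathcal A$ of probability at least $1-2\varepsilon$ such that, for every $h\in G$,*
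$$
\mathbb P\big(c(gh)\ge c(g),\ \mathcal A\big)\le13\,p(h).
\tag{13}
$$

The bound is linear in $p(h)$ and the event $\mathcal A$ does not depend on $h$. We can therefore sum (13) over the group at no cost depending on its size.

**Corollary 3.** *In each statement, the given algorithm runs at noise $\sigma$ with $g$ uniform, and the correlation method runs at noise $\sigma/30$.*

*(a) Let $G$ be finite. If some algorithm has error probability $\varepsilon$, then maximizing $c$ has error probability at most $15\varepsilon$.*

*(b) Let $G$ be the $d$-dimensional torus of real shifts, and let $v_\delta$ be the volume of a Euclidean ball of radius $\delta$. Suppose that some algorithm locates the shift to within $\delta$ with probability $1-\varepsilon$. Then the region where $c$ is highest,*
$$
\big\{k:\ \mathrm{vol}\{k':c(k')\ge c(k)\}\le(2^d+1)v_\delta\big\},
$$
*has volume at most $(2^d+1)v_\delta$ and contains the true shift with probability at least $1-15\varepsilon$.*

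*(c) Let $G$ be finite, let $\mathcal S\subset\mathbb R^N$ be bounded, and let an algorithm have error probability $\varepsilon(I)$ on the fixed image $I$. There is a randomized map from $\phi$ to a template such that maximizing the correlation has error at most $16\,\varepsilon(I)$ for every $I\in\mathcal S$.*

Thus whenever registration is possible at all, one frame with a bounded factor more exposure yields a reconstruction good enough to carry it out.

### A. Proof of Theorem 2

Write $Q(r)$ for the probability that a standard normal variable exceeds $r$. Besides Girsanov's theorem, we use three standard facts.

- **Smoothing** [16], [17]. If $\alpha:\mathbb R^N\to[0,1]$ is neither almost everywhere $0$ nor almost everywhere $1$, then $y\mapsto Q^{-1}(\mathbb E\,\alpha(y+\tau\xi))$ is $(1/\tau)$-Lipschitz.
- **Concentration** [18]. If $F$ is $\theta$-Lipschitz and $F(\xi)$ has median $M$, then for $r\ge0$ each of the events $F(\xi)>M+r$ and $F(\xi)<M-r$ has probability at most $Q(r/\theta)\le e^{-r^2/2\theta^2}$.
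- **Innovations** [19]. The process $B_t=X_t-\int_0^tm_s\,ds$ is a standard Brownian motion in the filtration of $X$.

Rescale so that $\sigma=1$, and put $\ell=450$. The exposure then runs to time $2\ell=30^2$, and $\hat I=\int_\ell^{2\ell}m_t\,dt$. Replacing $\psi$ by $g^{-1}\psi$, we may take $g$ to be the identity. Fix $h$ and define
$$
a_t=m_t-hm_t,\qquad R=\int_\ell^{2\ell}\|a_t\|^2dt,\qquad D=\langle\hat I-h\hat I,\psi\rangle .
$$
We must bound the probability that $D\le0$. We will show that the success of $\mathcal C$ forces $R$ to be large, and that a large $R$ forces $D>0$.

*Step 1: replacing the rule by a Lipschitz function.* The value $X_1$ is a frame with noise level $1$, and we give it to $\mathcal C$ as its first argument. With $dk$ the uniform measure on $G$, put
$$
\alpha(y)=\int_G\mathbb P\big(kh\in\mathcal C(X_1,ky)\mid X_1\big)\,dk,\qquad q(z)=\mathbb E_\xi\,\alpha(z+\xi).
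$$
Then $\mathbb E\,q(I)=p(h)$. Substituting $k'=kh$ shows that $q(hI)$ is the probability, given $(I,X_1)$, that $\mathcal C$ contains a uniformly drawn true transformation. In particular, $q(hI)$ does not depend on $h$. Let $\mathcal A=\{q(hI)\ge\frac12\}$. By Markov's inequality, $\mathbb P(\mathcal A)\ge1-2\varepsilon$.

It suffices to prove $\mathbb P(D\le0,\mathcal A\mid X_1)\le13\,\mathbb E[q(I)\mid X_1]$, and we condition on $X_1$ from now on. If $\alpha=0$ almost everywhere, then $\mathcal A$ fails. If $\alpha=1$ almost everywhere, then $q(I)=1$. Otherwise put
$$
\eta^2=\frac1\ell+\frac1{\ell-1},\qquad\tau^2=1-\eta^2,\qquad f(y)=Q^{-1}\big(\mathbb E_\xi\,\alpha(y+\tau\xi)\big).
$$
Our choice of $\ell$ gives $\eta/\tau\le1/14$ and $\ell\tau^2/32\ge13$.

By construction, $q(z)=\mathbb E_\xi\,Q(f(z+\eta\xi))$. Let $M(z)$ be a median of $f(z+\eta\xi)$. A deviation larger than $r$ from this median, in a given direction, has probability at most $Q(14r)$. We have
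$$
q(I)\ge\tfrac12Q(M(I)),\qquad\text{and}\qquad M(hI)\le\tfrac14\ \text{ on }\mathcal A .
\tag{14}
$$
The first inequality follows from the definition of a median. For the second, $M(hI)>\frac14$ would give $q(hI)\le Q(0.1)+Q(2.1)<\frac12$.

*Step 2: separating the image from its transform.* Let $h_\pm=(\mathrm{Id}\pm h)/2$. Orthogonality of $h$ gives $h_+h_+^T+h_-h_-^T=\mathrm{Id}$. Introduce standard Gaussian vectors $\xi_1,\xi_2$ and a Brownian motion $\tilde W$, independent of each other and of everything else. With $\bar X=(X_\ell-X_1)/(\ell-1)$, define
$$
\kappa=f\Big(\bar X+\frac{\xi_1}{\sqrt\ell}\Big),\qquad U=h_+\bar X+\frac{h_-\xi_2}{\sqrt{\ell-1}},
$$
$$
V=\frac{h_-(X_{2\ell}-X_\ell)+h_+(\tilde W_{2\ell}-\tilde W_\ell)}{\ell}.
$$
Given $(I,X_1)$, both $U+V$ and the argument of $f$ in $\kappa$ have law $\mathcal N(I,\eta^2\mathrm{Id})$, while $U-V$ has law $\mathcal N(hI,\eta^2\mathrm{Id})$. In particular,
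$$
\mathbb E[Q(\kappa)\mid I,X_1]=q(I).
\tag{15}
$$

Let $\mathcal E=\{f(U+V)-f(U-V)\ge\kappa/2\}$. We claim that, on $\mathcal A$,
$$
\mathbb P(\kappa\ge1,\ \mathcal E^c\mid I,X_1)\le6\,q(I).
\tag{16}
$$
Write $M=M(I)$. If $M\le0$, then $q(I)\ge\frac14$ and the claim is trivial. If $M>0$, then by (14), outside an event of probability at most $3Q(M)\le6q(I)$,
$$
\kappa\le\tfrac{15}{14}M,\qquad f(U+V)\ge\tfrac{13}{14}M,\qquad f(U-V)\le\tfrac14+\tfrac1{14}M .
$$
These inequalities give $f(U+V)-f(U-V)\ge\frac45\kappa-\frac14$, which exceeds $\kappa/2$ when $\kappa\ge1$. This proves (16).

*Step 3: separation forces the denoised image to move.* For $t\ge\ell$, let $\mathcal F_t$ be generated by $\xi_1$, $\xi_2$ and the paths of $X$ and $\tilde W$ up to time $t$. Then $f$, $\kappa$ and $U$ are $\mathcal F_\ell$-measurable. The process
$$
\tilde B_t=h_-(B_t-B_\ell)+h_+(\tilde W_t-\tilde W_\ell)
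$$
is a standard Brownian motion in this filtration, and
$$
\ell V=\tilde B_{2\ell}+\tfrac12\int_\ell^{2\ell}a_t\,dt .
$$
The only drift in $V$ is thus the displacement of the denoised image. Without that drift, $U+V$ and $U-V$ would be exchangeable.

Work conditionally on $\mathcal F_\ell$, on the event $\kappa\ge1$, and put $x=36\kappa^2$. Let $b_t=a_t/2$ until $\int_\ell^t\|a_s\|^2ds$ reaches $x$, and let $b_t=0$ afterwards. Then $\int\|b_t\|^2dt\le x/4$. Define
$$
\ell V'=\tilde B_{2\ell}+\int_\ell^{2\ell} b_t\,dt,\qquad 
\mathcal L=\exp\Big(-\int_\ell^{2\ell}\langle b_t,d\tilde B_t\rangle-\tfrac12\int_\ell^{2\ell}\|b_t\|^2dt\Big).
$$
Let $\mathcal E'$ be the event $\mathcal E$ with $V'$ in place of $V$. The two events agree when $R\le x$.

By Girsanov's theorem, $V'\sim\mathcal N(0,\mathrm{Id}/\ell)$ under the measure with density $\mathcal L$. The function $v\mapsto f(U+v)-f(U-v)$ is odd and $(2/\tau)$-Lipschitz, so its median under this measure is $0$. Concentration gives
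$$
\mathbb E[\mathcal L\,\mathbf 1_{\mathcal E'}\mid\mathcal F_\ell]\le e^{-\kappa^2\ell\tau^2/32}\le e^{-13\kappa^2}.
$$
Also, $\mathcal L^{-1}$ is an exponential martingale times $\exp\int\|b_t\|^2dt$, so $\mathbb E[\mathcal L^{-1}\mid\mathcal F_\ell]\le e^{x/4}=e^{9\kappa^2}$. By the Cauchy–Schwarz inequality,
$$
\mathbb P(\mathcal E,\ R\le x\mid\mathcal F_\ell)\le e^{-2\kappa^2}.
\tag{17}
$$

*Step 4: the correlation detects this movement.* We have $dX_t=I\,dt+dW_t=m_t\,dt+dB_t$, and $\langle a_t,m_t\rangle=\frac12\|a_t\|^2$. Since $\psi=I+\xi'/30$,
$$
D=\tfrac12R+N_B-N_W+N',
$$
where
$$
N_B=\int_\ell^{2\ell}\langle a_t,dB_t\rangle,\quad N_W=\int_\ell^{2\ell}\langle a_t,dW_t\rangle,\quad N'=\frac1{30}\Big\langle\int_\ell^{2\ell}a_t\,dt,\ \xi'\Big\rangle .
$$
The term $N_B$ is the endpoint of a local martingale in $\mathcal F_t$. The term $N_W$ is the endpoint of a local martingale in $\mathcal F_t$ enlarged by $I$. Both have quadratic variation $R$. Given all the other variables, $N'$ is a centered Gaussian of variance at most $\ell R/30^2=R/2$.

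Put $\gamma=1/9$, and note that $-\gamma/2+\gamma^2/4+1/36=-2\gamma^2$. Integrating out $\xi'$ gives
$$
\mathbb E\big[e^{-\gamma D+R/36}\mid\mathcal F_\ell\big]\le\mathbb E\big[e^{-\gamma N_B-\gamma^2R}\;e^{\gamma N_W-\gamma^2R}\mid\mathcal F_\ell\big]\le1 .
$$
The last inequality follows from Cauchy–Schwarz, since the square of each factor is an exponential supermartingale in its own filtration. Hence
$$
\mathbb P(D\le0,\ R>x\mid\mathcal F_\ell)\le e^{-x/36}=e^{-\kappa^2}.
\tag{18}
$$

*Step 5: combining the bounds.* For $\kappa\ge1$, (17) and (18) give
$$
\mathbb P(D\le0,\ \mathcal E\mid\mathcal F_\ell)\le2e^{-\kappa^2}\le7Q(\kappa).
$$
Here we used $Q(\kappa)\ge e^{-\kappa^2/2}/(2\kappa\sqrt{2\pi})$ and $\kappa e^{-\kappa^2/2}\le e^{-1/2}$. For $\kappa<1$ we have $7Q(\kappa)>1$. With (15) and (16),
$$
\mathbb P(D\le0,\mathcal A\mid X_1)\le7\,\mathbb E[Q(\kappa)\mid X_1]+6\,\mathbb E[q(I)\mid X_1]=13\,\mathbb E[q(I)\mid X_1].
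$$
Averaging over $X_1$ proves (13). ∎

### B. Discrete, continuous and single-image guarantees

We now prove Corollary 3. For (a), let $\mathcal C$ consist of the output of the algorithm. Then $\sum_{h\ne\mathrm{id}}p(h)=\varepsilon$. Summing (13) bounds the error by $2\varepsilon+13\varepsilon$, with ties counted as errors.

For (b), let $\mathcal C$ be the ball of radius $\delta$ around the output. As in Pratt's identity [20], integrating $p$ gives an expected volume. The ball contains a point farther than $2\delta$ from the truth only when the algorithm fails, so
$$
\int_{|h|>2\delta}p(h)\,dh\le\varepsilon v_\delta .
$$
Apply (13) and Markov's inequality. Outside an event of probability $2\varepsilon+13\varepsilon$, the shifts farther than $2\delta$ that score at least as high as the truth occupy volume at most $v_\delta$. The remaining shifts occupy volume at most $2^dv_\delta$. The truth therefore lies in the stated region, whose volume bound follows from its definition.

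For (c), we may assume $|G|>1$. The error probabilities of all rules are Lipschitz in $I$, with a common constant. Also $\varepsilon(I)>0$ for every $I$, because the laws of the data are mutually absolutely continuous. Hence $\varepsilon_0=\inf_{\mathcal S}\varepsilon>0$. Choose a finite net of $\mathcal S$ so fine that moving to the nearest net point changes any error probability by at most $\varepsilon_0/32$.

By (a), for every prior on the net there is a template rule whose error minus $15\varepsilon(I)$ has nonpositive mean. By the minimax theorem, some mixture of template rules has error at most $15\varepsilon(I)+\varepsilon_0/2$ at every net point. On all of $\mathcal S$, its error is at most $15\varepsilon(I)+\varepsilon_0\le16\varepsilon(I)$. ∎

### C. Some extra exposure is necessary

We have not optimized the constant $30$, but it cannot be replaced by $1$.

**Proposition 4.** *Corollary 3(a) is false with any constant below $\sqrt2$ in place of $30$, for every choice of template computed from $\phi$.*

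*Proof.* Take $G=\{\pm\mathrm{Id}\}$ and unit noise. Let $I=Ae_i$, where $e_i$ is a uniformly chosen coordinate vector and $A^2=\beta\log N$.

Suppose $\beta>1$. The vector $(\phi+g\psi)/\sqrt2$ has a coordinate of mean $\sqrt{2\beta\log N}$, whereas $(\phi-g\psi)/\sqrt2$ is pure noise. Comparing the largest coordinates of $\phi\pm\psi$ finds $g$ with error tending to $0$ as $N\to\infty$.

Now suppose $\beta<2$. The posterior weights of the location given $\phi$ are $w_j\propto e^{A\phi_j}$. Choose $\beta<\beta'<\beta''<2$. Except with probability polynomially small in $N$, we have $\phi_i\le\sqrt{\beta'\log N}$ and $\max_{j\ne i}\phi_j\ge\sqrt{\beta''\log N}$. Hence $\mathbb E\sum_jw_j^2=\mathbb E\,w_i\le N^{-c}$ for some $c>0$ and all large $N$. A unit template $\hat I$ succeeds with probability at most
$$
\tfrac12+A\,\mathbb E|\hat I_i|=\tfrac12+A\,\mathbb E\sum_jw_j|\hat I_j|\le\tfrac12+AN^{-c/2}\longrightarrow\tfrac12 .
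$$
Reducing the noise by a factor $r$ multiplies $\beta$ by $r^2$. For $r<\sqrt2$ we can choose $\beta>1$ with $r^2\beta<2$. ∎

## V. Registration of particle images

We return to Theorem 1 and compare it with the Gaussian theory. Suppose that the fluctuations of the scene have power spectrum $S(k)$. The posterior mean is at least as accurate as the Wiener filter, so
$$
J_{\rm lin}:=\int\frac{kk^T\,S(k)^2}{S(k)+\sigma^2/L}\,\frac{dk}{(2\pi)^d}\ \preceq\ J\ \preceq\ \int kk^TS(k)\,\frac{dk}{(2\pi)^d}=:J_0 .
\tag{19}
$$
For a Gaussian scene $J=J_{\rm lin}$, and (6) becomes the bound of [4], [5]. Gaussian scenes are thus the hardest to register among all scenes with a given spectrum. At the other end, $J=J_0$ gives twice the naïve CRB of [1]. This value is attained exactly when the gradient can be denoised without error.

Images of particles approach that other end. Let
$$
I(x)=A\sum_iP(x-x_i),
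$$
where $P$ is a smooth, compactly supported, nonzero profile and the $x_i$ form a Poisson process of intensity $A^{-2}$. This scene satisfies the hypotheses of Theorem 1. Its spectrum is $|\hat P|^2$ for every $A$.

**Proposition 5.** *At any fixed $\sigma$ and $L$, we have $J\to J_0$ as $A\to\infty$.*

*Proof.* Fix a coordinate derivative $\partial$ and a smooth, compactly supported mollifier $b$. Put $\theta=(b*\partial I)(0)$. From $\mathcal X$ we obtain $y=\theta+\zeta$, where $\zeta$ is an independent Gaussian whose variance does not depend on $A$. Estimate $\theta$ by $y\,\mathbf 1\{|y|>\sqrt A\}$.

The event $\theta\ne0$ has probability $O(A^{-2})$, and on it the error is at most $|\zeta|+\sqrt A$. On its complement, the error is $|\zeta|\,\mathbf 1\{|\zeta|>\sqrt A\}$. The mean squared error therefore tends to $0$.

Finally, $\mathbb E(\theta-\partial I(0))^2=\int_{\mathbb R^d}(b*\partial P-\partial P)^2$. This does not depend on $A$ and can be made arbitrarily small. Hence $\mathrm{MMSE}(\nabla I)\to0$. ∎

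Since $J_{\rm lin}=O(\sigma^{-2})$, we can first take $\sigma$ large and then $A$ large. The estimator (7) then has an asymptotic variance smaller than the Gaussian bound for the same spectrum by any prescribed factor. It is not told that the scene consists of particles.

## VI. Conclusion

The link between registration and reconstruction proposed in [1] holds in two precise senses. For homogeneous scenes, the information about a shift equals the gradient energy of the optimally denoised scene, and one estimator extracts all of it. For arbitrary ensembles, correlation with one denoised frame is within universal constants of every registration algorithm.

The results have limits. Both assume Gaussian white noise, and neither treats aliasing. Theorem 1 gives no rate of convergence that is uniform over scenes. The template in Theorem 2 requires the optimal denoiser of the ensemble, which may be expensive to compute. For continuous groups, that theorem controls the volume of the error region but not its diameter. The best noise constant, between $\sqrt2$ and $30$, remains open.

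## References

[1] C. B. Clement, M. Bierbaum and J. P. Sethna, "Image registration and super resolution from first principles," arXiv:1809.05583, 2018.

[2] D. Robinson and P. Milanfar, "Fundamental performance limits in image registration," *IEEE Trans. Image Process.*, vol. 13, 2004.

[3] E. J. Hannan and P. J. Thomson, "Estimating group delay," *Biometrika*, vol. 60, 1973.

[4] C. H. Knapp and G. C. Carter, "The generalized correlation method for estimation of time delay," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 24, 1976.

[5] C. Aguerrebere, M. Delbracio, A. Bartesaghi and G. Sapiro, "Fundamental limits in multi-image alignment," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[6] A. S. Dalalyan, G. K. Golubev and A. B. Tsybakov, "Penalized maximum likelihood and semiparametric second-order efficiency," *Ann. Statist.*, vol. 34, 2006.

[7] A. J. Weiss and E. Weinstein, "Fundamental limitations in passive time delay estimation, Part I," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, 1983.

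[8] E. Romanov, T. Bendory and O. Ordentlich, "Multi-reference alignment in high dimensions: sample complexity and phase transition," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

[9] Y. Xie and X. Huo, "The price of learning a high-dimensional template for exact group-label recovery in the critical window," arXiv:2612.42832.

[10] T. Kailath, "A general likelihood-ratio formula for random signals in Gaussian noise," *IEEE Trans. Inf. Theory*, vol. 15, 1969.

[11] T. A. Louis, "Finding the observed information matrix when using the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 44, 1982.

[12] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú and M. J. Weinberger, "Universal discrete denoising: known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[14] J. Lehec, "Representation formula for the entropy and functional inequalities," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 49, 2013.

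[15] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

[16] D. Bakry and M. Ledoux, "Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator," *Invent. Math.*, vol. 123, 1996.

[17] H. Salman et al., "Provably robust deep learning via adversarially trained smoothed classifiers," in *Adv. Neural Inf. Process. Syst.*, 2019.

[18] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[19] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I*, 2nd ed. Springer, 2001.

[20] J. W. Pratt, "Length of confidence intervals," *J. Amer. Statist. Assoc.*, vol. 56, 1961.
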